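# Client Selection in Nonconvex Federated Learning: Optimal Round Complexity via the Effective Dimension of Gradient Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Informed client sampling lets all $m$ clients compute in each round and uses short reports to choose the $n$ clients that upload. Wang, Guo, Lin and Tang proposed such a sampler, FedSRC-D, and stated a nonconvex rate with leading term $1/\sqrt{nKT}$, where $K$ is the number of local gradients per round. We determine the best rate that informed sampling allows. Our method combines unbiased, sketch-based selection with variance reduction at the server. It reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in

$$
O\left(\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma_L^2}{mK\epsilon^2}+\frac{\sigma_L}{\sqrt{nK}\,\epsilon}+\frac{\sqrt D}{n}\right)+\frac Dn\right)
$$

expected rounds. Here $D\le m$ is the effective dimension, at scale $\epsilon$, of the covariance of the client gradients. The leading noise term is that of full participation. The factor $\sqrt D$ replaces the $\sqrt m$ that is optimal when only the uploading clients compute. Neither bounded dissimilarity nor smoothness of individual samples is assumed. For every covariance spectrum of rank at least four and all sufficiently small $\epsilon$, we prove a lower bound for linear-span methods that matches up to an absolute constant. It holds even when the selection rule knows the entire instance.

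## 1 Introduction

Uploading model-sized vectors is expensive in federated learning (FL), so the server accepts only $n$ of them per round. It can choose better if every client first computes and reports a few numbers. Chen et al. (2022) use the norm of each local update for this purpose. FedSRC-D (Wang et al., 2022) uses each client's gradient diversity $\|\nabla F_i(x)-\nabla f(x)\|$ and local variance. The main result of Wang et al. (their Theorem 4.5 and Corollaries 4.7–4.8) states that this choice optimizes their bound and gives

$$
\min_{t\le T}\mathbb E\|\nabla f(x_t)\|^2=O\left(\frac{\Delta+\sigma_L^2}{\sqrt{nKT}}+\frac{\sigma_L^2+K\sigma_G^2}{KT}\right).\tag{1}
$$

In this expression $\Delta$ is the initial gap, $\sigma_L^2$ the local variance and $\sigma_G^2$ the client dissimilarity.

Minimizing one upper bound does not show what informed selection can achieve. Norms carry no information about which clients cancel one another, and the work of unselected clients is discarded. Moreover, the theorem behind (1) does not hold in full generality (Remark 4.7). We therefore ask how many rounds are necessary and sufficient when all clients compute and only $n$ upload.

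### 1.1 Contributions

- **A faster rate.** We propose FedSBS (sketch-balanced sampling). It improves the leading term of (1) from $1/\sqrt{nKT}$ to $1/\sqrt{mKT}$. Heterogeneity enters only through an effective dimension $D$ (Theorem 4.3).
- **A matching lower bound.** Every term is necessary, spectrum by spectrum, for all linear-span methods. Step sizes, local updates, server memory and selection may be arbitrary (Theorem 4.6).
- **A version with limited polling.** We also analyze the case in which only $M\le m$ clients compute per round. Under bounded dissimilarity, a value of $M$ independent of $m$ already gives the same rate (Theorem 6.1).

Table 1 compares the bounds. The paper is theoretical and reports no experiments.

**Table 1.** Rounds divided by $L\Delta/\epsilon^2$, omitting an additive 1 and start-up costs. Here $V=\sigma_L^2/(K\epsilon^2)$. Entries with $\sigma_G$ use Assumption 3 with $A=0$, under which the effective dimension is at most $\min\{d,m,\sigma_G^2/\epsilon^2\}$.

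| Method | Clients computing per round | Factor |
|---|---|---|
| FedAvg (Karimireddy et al., 2020) | $n$ | $(V+\sigma_G^2/\epsilon^2)/n$ |
| Norm-based sampling, worst case (Chen et al., 2022) | $m$ | $(V+\sigma_G^2/\epsilon^2)/n$ |
| SCAFFOLD-M (Cheng et al., 2024) | $n$ | $(V+m^{2/3})/n$ |
| PAGE, exact client gradients (Li et al., 2021) | $n$ | $\min\{\sqrt m,\sigma_G/\epsilon\}/n$ |
| **FedSBS and matching lower bound** | $m$ | $V/m+\sqrt{V/n}+\sqrt D/n$ |

## 2 Related Work

**Client selection in FL.** The closest works are Chen et al. (2022) and Wang et al. (2022), whose ideal samplers also need current information from all clients. Fraboni et al. (2021) reduce sampling variance by clustering. Xu et al. (2026) use a biased determinantal rule. Gradient balancing improves the order of examples or clients (Lu et al., 2022; Li et al., 2025), and Carrell et al. (2025) adapt it to low-rank gradients. These works do not determine the minimax round complexity of informed selection.

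**Variance reduction and lower bounds.** Cheng et al. (2024) obtain the participation factor $m^{2/3}/n$ under our assumptions. With smooth samples, they obtain $\sqrt m/n$, and Patel et al. (2022) obtain $\sigma_G/(n\epsilon)$. Peng et al. (2026) prove that $\Theta(m+\sqrt mL\Delta/\epsilon^2)$ gradient evaluations are optimal for individually smooth finite sums. We show that far fewer of these evaluations may need to be uploaded.

**Borrowed techniques.** Our sampler combines balanced sampling (Deville and Tillé, 2004), sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019) and the Gaussian range finder (Halko et al., 2011). Spectral error bounds for estimating a single mean are known in kernel quadrature (Bach, 2017; Hayakawa et al., 2022).

Our server uses nested variance reduction (Zhou et al., 2018; Arora et al., 2023) with random refresh times (Kovalev et al., 2020; Li et al., 2021). A square-root trade-off between computing and uploading, like our $\sqrt{V/n}$, appears for compressed SGD in Tyurin et al. (2024). Our hard instance follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023), including their ideas of radial truncation and a smoothed progress indicator.

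## 3 Preliminaries

**Notations.** The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, put $\operatorname{tail}_k(\Sigma)=\sum_{j>k}\lambda_j$. The index $t$ counts server steps and $T$ counts rounds. A step may take several rounds.

**Global objective formulation.** We minimize $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, starting from $x_0=0$ with $f(x_0)-\inf f\le\Delta$. The covariance of the client gradients is

$$
\Sigma(x)=\frac1m\sum_{i=1}^m(\nabla F_i(x)-\nabla f(x))(\nabla F_i(x)-\nabla f(x))^\top .
$$

**Communication model.** Fix $n\le M\le m$. A round has three parts.

1. The server broadcasts to at most $M$ polled clients.
2. Each polled client evaluates at most $K$ stochastic gradients and may report scalars.
3. At most $n$ polled clients upload one vector of $\mathbb R^d$ each.

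Clients may keep a running sum between rounds. The ideal FedSRC-D needs every client's gradient in every round, which corresponds to $M=m$. We take $M=m$ for the upper bounds until Section 6. The volume of scalar reports is counted in Section 5.

**Algorithm description.** The basic operation estimates the mean $\bar z$ of client vectors $z_i$. These are either gradients $\nabla F_i(x)$ or differences $\nabla F_i(x)-\nabla F_i(y)$.

> **Algorithm 1: Sketch-balanced sampling**, with positive integer parameters $(q,R,k)$
>
> 1. Draw a pool of $q$ clients uniformly without replacement.
> 2. Each pooled client estimates $z_i$ by $\hat z_i$, averaging $RK$ fresh stochastic gradients at each point involved.
> 3. Each reports $\Omega\hat z_i$, where $\Omega$ is a fresh shared $(2k+1)\times d$ standard Gaussian matrix.
> 4. By Lemma A.1, the server draws a probability vector $w$ on the pool with at most $9k$ nonzero entries and $\sum_iw_i\Omega\hat z_i=\frac1q\sum_i\Omega\hat z_i$.
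> 5. The clients with $w_i>0$ upload $\hat z_i$. Return $\hat z=\sum_iw_i\hat z_i$.

The full method takes integers $1\le D\le P\le m$ and a switch $\kappa\in\{0,1\}$. Put

$$
V=\frac{\sigma_L^2}{K\epsilon^2},\qquad N=\left\lceil\frac{10L\Delta}{\epsilon^2}\right\rceil,\qquad J=\lceil\log_4P\rceil,\qquad \ell_0=\log_4D .
$$

For each level $0\le\ell\le J$, set

$$
\begin{aligned}
q_\ell&=\min\{m,\max\{M,4^\ell\}\},&
R_\ell&=\left\lceil\max\left\{1,\frac V{q_\ell},\sqrt{\frac{VM}{nq_\ell}}\right\}\right\rceil,\\
k_\ell&=\max\{\min\{4^\ell,2D\},\lceil V/R_\ell\rceil\},&
\nu_\ell&=\left\lceil2000\min\{2^{\ell/6},2^{|\ell-\ell_0|/2},2^{(J-\ell)/2}\}\right\rceil .
\end{aligned}\tag{2}
$$

Let $G_0=J$. For $t\ge1$, draw independent levels $G_t\in\{0,\dots,J\}$ with

$$
\Pr(G_t\ge\ell)=p_{\ell,t}:=\max\{2^{-\ell},\,2\kappa/(t+2)\},\qquad 0\le\ell\le J.
$$

Write $\tau_\ell(t)=\max\{s\le t:G_s\ge\ell\}$ for the most recent step of level at least $\ell$.

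> **Algorithm 2: FedSBS.** For $t=0,\dots,N-1$, with $\ell=G_t$:
>
> 1. If $\ell=J$, take $z_i=\nabla F_i(x_t)$. Otherwise take $z_i=\nabla F_i(x_t)-\nabla F_i(x_{\tau_{\ell+1}(t)})$.
> 2. Set the register $u_\ell$ to the average of $\nu_\ell$ independent runs of Algorithm 1 with parameters $(q_\ell,R_\ell,k_\ell)$.
> 3. Set $u_0,\dots,u_{\ell-1}$ to zero and keep the higher registers.
> 4. Put $g_t=u_0+\dots+u_J$ and $x_{t+1}=x_t-g_t/(2L)$.
>
> Output $\hat x$, drawn uniformly from $x_0,\dots,x_{N-1}$.

Unlike FedSRC-D, this method spends the local gradients on minibatches and keeps $O(1+\log m)$ model-sized vectors at the server.

## 4 Theoretical analysis

After stating the assumptions, we bound the error of one sampling call, derive the convergence rate, and show that the rate is optimal. Proofs are in the appendices.

### 4.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

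**Assumption 2 (Local variance).** Given the past, a stochastic gradient of client $i$ at $x$ has mean $\nabla F_i(x)$ and variance at most $\sigma_L^2$. Different calls use independent samples.

**Assumption 3 (Dissimilarity, optional).** For all $x$, $\operatorname{tr}\Sigma(x)\le A^2\|\nabla f(x)\|^2+\sigma_G^2$.

These correspond to the first three assumptions of Wang et al. (2022). Our main theorem needs only the first two.

### 4.2 Update gap of sketch-balanced sampling

**Definition 4.1 (Effective dimension).** For a spectrum $\lambda=(\lambda_j)$ and a scale $\theta>0$, let

$$
\operatorname{ed}_\theta(\lambda)=\sum_j\min\{1,\lambda_j/\theta^2\}.
$$

For a matrix, we use its eigenvalues. Thus $\operatorname{ed}_\theta(\Sigma)\le\min\{\operatorname{rank}\Sigma,\ \operatorname{tr}\Sigma/\theta^2\}$.

**Theorem 4.2 (Update gap).** Let Assumption 2 hold. Let $\Sigma_z$ be the covariance of $z_1,\dots,z_m$, and put $s^2=2\sigma_L^2/(RK)$. Algorithm 1 can be run in $2R\lceil q/M\rceil+\lceil9k/n\rceil$ rounds. Its output satisfies $\mathbb E\hat z=\bar z$ and

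$$
\mathbb E\|\hat z-\bar z\|^2\le\frac{\mathbf 1_{q<m}\operatorname{tr}\Sigma_z+s^2}{q}+\frac4k\left(\operatorname{tail}_k(\Sigma_z)+s^2\right).\tag{3}
$$

**Comparison with diversity-based sampling.** Suppose gradients are exact, half of the clients deviate from $\nabla f$ by $v$, and the other half by $-v$. All diversities are equal, so FedSRC-D samples uniformly. With $n$ independent draws, its squared error is $\|v\|^2/n$. For $q=m$ and $k=1$, the right side of (3) is zero.

### 4.3 Convergence rate of FedSBS

Write $\theta(x)^2=\epsilon^2+\kappa\|\nabla f(x)\|^2$. The basic case is $\kappa=0$. The choice $\kappa=1$ accommodates heterogeneity that grows with the gradient.

**Theorem 4.3 (Convergence rate).** Let Assumptions 1–2 hold, with $M=m$ and $0<\epsilon^2\le L\Delta$. Let the integer $D\in[1,m]$ satisfy

$$
\operatorname{ed}_{\theta(x)}(\Sigma(x))\le D\qquad\text{for all }x.\tag{4}
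$$

Then FedSBS with $P=m$ gives $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and

$$
\mathbb ET\lesssim\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma_L^2}{mK\epsilon^2}+\frac{\sigma_L}{\sqrt{nK}\,\epsilon}+\frac{\sqrt D}n\right)+\frac Dn(1+\kappa\log N).\tag{5}
$$

Condition (4) always holds with $D=\min\{d,m\}$ and $\kappa=0$. Under Assumption 3, it also holds whenever $D\ge\max\{A^2,\sigma_G^2/\epsilon^2\}$, with $\kappa=0$ if $A=0$ and $\kappa=1$ otherwise.

**Corollary 4.4 (Rate in terms of rounds).** Suppose $\operatorname{rank}\Sigma(x)\le r$ for all $x$, where $1\le r\le m$. Given an expected budget $T$ of at least a sufficiently large constant times $r/n$, one can achieve

$$
\mathbb E\|\nabla f(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_L^2}{mKT}}+\left(\frac{L\Delta\sigma_L}{\sqrt{nK}\,T}\right)^{2/3}+\left(1+\frac{\sqrt r}n\right)\frac{L\Delta}T.\tag{6}
$$

To see this, solve (5) for $\epsilon$ with $D=r$ and $\kappa=0$. If the solution has $\epsilon^2>L\Delta$, output $x_0$, which satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$.

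**Comparison with FedSRC-D.** The $T^{-1/2}$ term in (6) is smaller than its counterpart in (1) by a factor of $\sqrt{m/n}$. The size of the heterogeneity does not appear in (6), and its rank affects the bound only when $r\gg n^2$.

**Comparison with variance-reduced methods.** Up to constants, our factor in Table 1 is never larger than the others. If $\lambda_j(\Sigma(x))\le j^{-a}$ for a fixed $a>1$, then $D$ can be taken of order $\epsilon^{-2/a}$. The heterogeneity cost then scales as $\epsilon^{-2-1/a}$, whereas the earlier $m$-independent bounds scale at best as $\epsilon^{-3}$. With exponential decay it scales as $\epsilon^{-2}\sqrt{\log(1/\epsilon)}$.

### 4.4 Optimality of the rate

A real scalar can encode a whole vector, so a lower bound must restrict how reports are used. We let them influence every decision and every coefficient.

**Definition 4.5 (Linear-span method).** The server has a subspace $\mathcal U$ and client $i$ has a subspace $\mathcal V_i$, all initially $\{0\}$. In each round, at most $M$ clients make at most $K$ sequential oracle calls each. Client $i$ queries points of $\mathcal U+\mathcal V_i$ and adds the answers to $\mathcal V_i$. Then at most $n$ clients each add one vector of $\mathcal U+\mathcal V_i$ to $\mathcal U$. The output lies in $\mathcal U$. All choices may depend on the entire instance and on all randomness.

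This class contains FedAvg with any sampler, SCAFFOLD-M, PAGE and FedSBS.

**Theorem 4.6 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $1\le n\le M\le m$, $K\ge1$, $\sigma_L\ge0$ and $\lambda_1\ge\dots\ge\lambda_m\ge0$. Suppose that $L\Delta\ge C\epsilon^2$ and $\operatorname{ed}_{C\epsilon}(\lambda)\ge4$, and put $D=\operatorname{ed}_\epsilon(\lambda)$.

There is a finite-dimensional instance satisfying Assumptions 1–2, with initial gap at most $\Delta$ and $\lambda_j(\Sigma(x))\le\lambda_j$ for all $j\le m$ and all $x$, on which the following holds. After

$$
T\le c\left[\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma_L^2}{MK\epsilon^2}+\frac{\sigma_L}{\sqrt{nK}\,\epsilon}+\frac{\sqrt D}n\right)+\frac Dn\right]\tag{7}
$$

rounds of any linear-span method, every $x\in\mathcal U$ has $\|\nabla f(x)\|>2\epsilon$.

A method with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ must therefore exceed (7) with probability at least $3/4$. For $M=m$, this matches (5) with $\kappa=0$. Some heterogeneity hypothesis is necessary, because identical noiseless clients can take $K$ gradient descent steps per round.

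**Remark 4.7 (The bound stated for FedSRC-D).** Set $\sigma_L=0$ in Corollary 4.7 of Wang et al. (2022). Let the local rate $\eta_L$ tend to zero while the server rate $\eta$ satisfies $\eta\eta_LK=1/L$. The stated bound becomes $O(L\Delta/T)$.

Now take $m=2$, $n=K=1$ and $F_{1,2}(x)=\frac L2x^2\pm\sigma_Gx$, and start at $\sigma_G/L$. Sampling is uniform and every iterate equals $\pm\sigma_G/L$. Hence $|\nabla f(x_t)|=\sigma_G$ for all $t$, contradicting that bound. The difficulty in their proof is that the sampled objective changes between rounds, so its descent inequalities do not telescope.

Theorems 4.3 and 4.6 give the correct criterion. Under the hypotheses of Theorem 4.6, with $M=m$ and no noise, $O(L\Delta/\epsilon^2)$ rounds suffice exactly when $D\lesssim\min\{n^2,\ nL\Delta/\epsilon^2\}$.

## 5 Discussion on FedSBS

**Why $\sqrt D$ appears.** A fresh gradient estimate needs about $D$ uploads. Correcting an estimate that is $s$ steps old needs about $\min\{s^2,D\}$ uploads, and this happens once every $s$ steps. The cost per step is $\min\{s,D/s\}$, which peaks at $s=\sqrt D$.

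**Why there are two noise terms.** In $R$ rounds the clients draw $mRK$ samples. The server receives $nR$ vectors, each summarizing up to $RK$ samples. Both $mRK$ and $nR^2K$ must reach $\sigma_L^2/\epsilon^2$.

**Cost of the reports.** One call sends $q(2k+1)\le3mk$ scalars and is charged at least $9k/n$ rounds. The total uplink, including sketches, is therefore at most $(d+m)nT$ numbers. With exact gradients, $d\ge m$, $n=1$ and $\kappa=0$, its expectation is $O(d(D+\sqrt DL\Delta/\epsilon^2))$. MARINA with random sparsification, in which all clients also compute, has the bound $O(d(m+\sqrt mL\Delta/\epsilon^2))$ (Gorbunov et al., 2021).

**Limitations.** The method needs upper bounds on $L$, $\Delta$, $\sigma_L$ and $D$, and its constants are not optimized. Downlink traffic is not charged. The lower bound allows the dimension to grow and does not cover coordinatewise operations such as quantization.

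## 6 Practical implementation of FedSBS

Polling the whole population may be impractical. The next theorem gives the cost of polling fewer clients.

**Theorem 6.1 (Limited polling).** Let Assumptions 1–2 hold, with $n\le M\le m$ and $0<\epsilon^2\le L\Delta$. Suppose the integers $1\le D\le P\le m$ satisfy (4), and that either $P=m$ or $\operatorname{tr}\Sigma(x)\le P\theta(x)^2$ for all $x$. Then FedSBS gives $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and

$$
\mathbb ET\lesssim\frac{L\Delta}{\epsilon^2}\left(1+\frac VM+\sqrt{\frac Vn}+\frac{\sqrt D}n+\frac{\sqrt P}M\right)+(1+\kappa\log N)\left(\frac Dn+\frac PM+\sqrt{\frac{VP}{Mn}}\right).\tag{8}
$$

Under Assumption 3, with $\kappa$ chosen as in Section 4.3, it suffices that $P\ge\min\{m,\max\{A^2,\sigma_G^2/\epsilon^2\}\}$. Once $M\ge\max\{P,\sqrt{nV}\}$, the bound (8) has the same order as (5).

For $\kappa=0$, the bound (8) matches (7) whenever $M\ge P$. It also matches whenever $P\lesssim D$, since $\sqrt{VP/(Mn)}\le V/M+P/n$. We do not prove that the terms involving $P$ are optimal in the remaining cases.

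## A Techniques

Lemma A.1 is a form of sub-isotropic rounding (Bansal, 2019). Lemma A.2 is the range-finder estimate of Halko et al. (2011). We prove the versions we use.

**Lemma A.1 (Balanced rounding).** Let $E\subseteq\mathbb R^q$ be a subspace of dimension at most $2k+1$. There is a random probability vector $w$ with at most $9k$ nonzero entries such that

$$
\mathbb Ew=\mathbf 1/q,\qquad w-\mathbf 1/q\perp E,\qquad\operatorname{Cov}(w)\preceq\frac2{kq}I .
$$

*Proof.* We first show that every subspace $Y\subseteq\mathbb R^a$ with $\dim Y>a/2$ contains the range of a matrix $U\succeq0$ with trace one and $U\preceq2\operatorname{diag}U$.

Let $B\succ0$ and $B_0=\operatorname{diag}B$. The matrix $B_0^{-1/2}BB_0^{-1/2}$ has trace $a$, so fewer than $a/2$ of its eigenvalues exceed 2. The span of its other eigenvectors meets $B_0^{1/2}Y$ nontrivially. Hence some unit vector $y\in Y$ has $y^\top By\le2y^\top B_0y$. By compactness, this also holds for $B\succeq0$.

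Let $B$ and $U$ range over trace-one positive semidefinite matrices, with $\operatorname{range}U\subseteq Y$. The minimax theorem gives

$$
\min_U\max_B\langle B,U-2\operatorname{diag}U\rangle=\max_B\min_U\langle B-2\operatorname{diag}B,U\rangle\le0,
$$

which proves the claim.

If $q\le k$, take $w=\mathbf 1/q$. Otherwise start a walk in $[0,1]^q$ at $\zeta=(k/q)\mathbf 1$. While $a>4k+4$ coordinates are fractional, let $Y$ consist of the vectors supported on those coordinates and orthogonal to $E$ and $\mathbf 1$. Then $\dim Y\ge a-2k-2>a/2$. Write the matrix from the claim as $U=\sum_ly_ly_l^\top$ with nonzero $y_l\in Y$.

Let $\alpha_l,\beta_l>0$ be the largest feasible steps along $y_l$ and $-y_l$. Choose $l$ with probability proportional to $1/(\alpha_l\beta_l)$. Move by $\alpha_ly_l$ with probability $\beta_l/(\alpha_l+\beta_l)$, and by $-\beta_ly_l$ otherwise. The increment has mean zero and covariance proportional to $U$. Each move makes another coordinate integral, so the walk stops within $q$ moves.

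Martingale increments are orthogonal and $\mathbb E\zeta_i^2\le\mathbb E\zeta_i=k/q$. The final point therefore satisfies

$$
\operatorname{Cov}(\zeta)\preceq2\operatorname{diag}\operatorname{Cov}(\zeta)\preceq(2k/q)I .
$$

Its coordinates sum to $k$, so at most $k+(4k+4)\le9k$ are nonzero. Take $w=\zeta/k$. ∎

**Lemma A.2 (Gaussian sketch).** Let $Z\in\mathbb R^{q\times d}$, and let $\Omega$ be a $(2k+1)\times d$ standard Gaussian matrix. Let $Q$ project onto the orthogonal complement of $\operatorname{range}(Z\Omega^\top)$. Then $\mathbb E\|QZ\|_F^2\le2\operatorname{tail}_k(Z^\top Z)$.

*Proof.* If $\operatorname{rank}Z\le k$, then $QZ=0$ almost surely. Otherwise split the singular value decomposition after $k$ terms, as $Z=U_1S_1V_1^\top+U_2S_2V_2^\top$. The matrices $\Omega_1=V_1^\top\Omega^\top$ and $\Omega_2=V_2^\top\Omega^\top$ are independent and standard Gaussian. Since $QZ\Omega^\top=0$,

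$$
\|QZ\|_F^2\le\|Z-Z\Omega^\top\Omega_1^\dagger V_1^\top\|_F^2=\|S_2\|_F^2+\|S_2\Omega_2\Omega_1^\dagger\|_F^2 .
$$

The last term has expectation $\|S_2\|_F^2\,\mathbb E\operatorname{tr}(\Omega_1\Omega_1^\top)^{-1}$. The inverse Wishart mean is $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I_k/k$, which has trace one. ∎

**Lemma A.3 (Spectral tails).** Under Assumption 1 and (4), $\operatorname{tail}_D(\Sigma(x))\le D\theta(x)^2$. For $z_i=\nabla F_i(x)-\nabla F_i(y)$,

$$
\operatorname{tr}\Sigma_z\le L^2\|x-y\|^2,\qquad\operatorname{tail}_{2D}(\Sigma_z)\le2D\left(\theta(x)^2+\theta(y)^2\right).
$$

*Proof.* At most $D$ eigenvalues of $\Sigma(x)$ exceed $\theta(x)^2$, and the others sum to at most $D\theta(x)^2$. The trace bound follows from smoothness.

For the last bound, recall that $\operatorname{tail}_k(\Sigma)$ is the minimum of $\operatorname{tr}(Q\Sigma)$ over orthogonal projectors $Q$ whose kernel has dimension at most $k$. Let the kernel be spanned by the top $D$ eigenvectors of $\Sigma(x)$ and of $\Sigma(y)$. Then use $\operatorname{tr}(Q\Sigma_z)\le2\operatorname{tr}(Q\Sigma(x))+2\operatorname{tr}(Q\Sigma(y))$. ∎

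## B Proof of Theorem 4.2

Divide the pool into $\lceil q/M\rceil$ groups of at most $M$ clients. Each group computes and reports within $2R$ rounds. The uploads take $\lceil9k/n\rceil$ further rounds.

Let $\tilde z$ be the average of the $\hat z_i$ over the pool. Each $\hat z_i$ has variance at most $s^2$, and the pool is uniform. Hence

$$
\mathbb E\tilde z=\bar z,\qquad\mathbb E\|\tilde z-\bar z\|^2\le(\mathbf 1_{q<m}\operatorname{tr}\Sigma_z+s^2)/q .
$$

Condition on the pool and its samples. Let $Z$ have rows $(\hat z_i-\tilde z)^\top$. The server computes $Z\Omega^\top$ from the reports and applies Lemma A.1 with $E=\operatorname{range}(Z\Omega^\top)$. With $Q$ as in Lemma A.2,

$$
\hat z-\tilde z=Z^\top(w-\mathbf 1/q)=(QZ)^\top(w-\mathbf 1/q).
$$

This vector has conditional mean zero. By Lemmas A.1 and A.2, its conditional second moment is at most $\frac4k\operatorname{tail}_k(Z^\top Z/q)$.

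Let $Q_0$ project away from the top $k$ eigenvectors of $\Sigma_z$. Centering at the sample mean minimizes the sum of squares, so

$$
\mathbb E\operatorname{tail}_k(Z^\top Z/q)\le\mathbb E\frac1q\sum_{i\in\text{pool}}\|Q_0(\hat z_i-\bar z)\|^2\le\operatorname{tail}_k(\Sigma_z)+s^2 .
$$

The errors $\hat z-\tilde z$ and $\tilde z-\bar z$ are orthogonal in expectation. Adding their second moments gives (3). ∎

## C Proof of Theorems 4.3 and 6.1

It suffices to prove Theorem 6.1. For $P=M=m$, the bound (8) reduces to (5), because $1+\log N\le N\lesssim L\Delta/\epsilon^2$.

### C.1 Error of one call

We have $s^2=2V\epsilon^2/R_\ell$. By (2), $R_\ell q_\ell\ge V$ and $R_\ell k_\ell\ge V$. The terms of (3) containing $s^2$ therefore sum to at most $10\epsilon^2$.

Consider a level $\ell<J$ with points $x,y$. Either $q_\ell=m$ or $q_\ell\ge4^\ell$, so the trace term is at most $4^{-\ell}L^2\|x-y\|^2$. Also, $k_\ell\ge4^\ell$ or $k_\ell\ge2D$. By Lemma A.3, the tail term is at most $4\cdot4^{-\ell}L^2\|x-y\|^2$ in the first case and $4(\theta(x)^2+\theta(y)^2)$ in the second. Since $\theta\ge\epsilon$,

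$$
\mathbb E\|\hat z-\bar z\|^2\le9\theta(x)^2+9\theta(y)^2+5\cdot4^{-\ell}L^2\|x-y\|^2.\tag{9}
$$

At level $J$, we have $k_J\ge D$, so the tail term is at most $4\theta(x)^2$. If $q_J<m$, then $P\le4^J\le q_J<m$, so the trace term is at most $\theta(x)^2$. Thus (9) also holds at level $J$, with $y=x$ on its right side.

### C.2 Accumulated error

Abbreviate $\tau_\ell=\tau_\ell(t)$. For $\ell<J$, the register $u_\ell$ estimates $\nabla f(x_{\tau_\ell})-\nabla f(x_{\tau_{\ell+1}})$. The register $u_J$ estimates $\nabla f(x_{\tau_J})$. These targets sum to $\nabla f(x_t)$, because $\tau_0=t$.

Condition on the whole sequence $(G_s)$. If $G_{\tau_\ell}>\ell$, then $u_\ell$ and its target are both zero. The other registers were computed at distinct steps, and each error has mean zero given the earlier steps. The errors are therefore orthogonal. With the convention $\tau_{J+1}=\tau_J$, (9) gives

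$$
\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sum_{\ell=0}^J\frac1{\nu_\ell}\mathbb E\left[9\theta(x_{\tau_\ell})^2+9\theta(x_{\tau_{\ell+1}})^2+\frac{5L^2}{4^\ell}\|x_{\tau_\ell}-x_{\tau_{\ell+1}}\|^2\right].\tag{10}
$$

Put $X=\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2$ and $Y=\sum_{t<N}\mathbb E\|g_t\|^2$. We claim that for $0\le\ell\le J$,

$$
\sum_{t<N}\mathbb E\,\theta(x_{\tau_\ell(t)})^2\le N\epsilon^2+2X,\qquad\sum_{t<N}\mathbb E\|x_t-x_{\tau_\ell(t)}\|^2\le\frac{4^\ell Y}{L^2}.\tag{11}
$$

The first inequality is immediate for $\kappa=0$. For $\kappa=1$, the event $\{\tau_\ell(t)=s\}$ depends only on $G_s,\dots,G_t$, so it is independent of $x_s$. With $p_{\ell,0}=1$, its probability is

$$
p_{\ell,s}\prod_{s<j\le t}(1-p_{\ell,j})\le p_{\ell,s}\min\left\{(1-2^{-\ell})^{t-s},\ \frac{(s+1)(s+2)}{(t+1)(t+2)}\right\}.
$$

The sum over $t\ge s$ is at most $p_{\ell,s}\min\{2^\ell,s+2\}\le2$. This proves the first inequality.

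For the second, put $p=2^{-\ell}$ and $\delta_t=\mathbb E\|x_t-x_{\tau_\ell(t)}\|^2$. The distance is reset to zero with probability at least $p$, independently of the past. Young's inequality gives

$$
\delta_{t+1}\le(1-p)\left[\left(1+\frac p2\right)\delta_t+\left(1+\frac2p\right)\frac{\mathbb E\|g_t\|^2}{4L^2}\right]\le\left(1-\frac p2\right)\delta_t+\frac{\mathbb E\|g_t\|^2}{2pL^2}.
$$

Since $\delta_0=0$, summation proves the second inequality.

By (11), $\sum_{t<N}4^{-\ell}L^2\,\mathbb E\|x_{\tau_\ell}-x_{\tau_{\ell+1}}\|^2\le2Y+8Y$. Moreover,

$$
\sum_\ell\frac1{\nu_\ell}\le\frac1{2000}\left(\frac1{1-2^{-1/6}}+\frac3{1-2^{-1/2}}\right)\le\frac1{100}.
$$

Summing (10) now yields

$$
\sum_{t<N}\mathbb E\|g_t-\nabla f(x_t)\|^2\le0.18N\epsilon^2+0.36X+0.5Y.\tag{12}
$$

### C.3 Descent

Smoothness and the step size $1/(2L)$ give

$$
f(x_{t+1})\le f(x_t)-\frac1{4L}\|\nabla f(x_t)\|^2-\frac1{8L}\|g_t\|^2+\frac1{4L}\|g_t-\nabla f(x_t)\|^2 .
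$$

Sum over $t$ and use (12). The terms in $Y$ cancel, leaving

$$
0.64X\le4L\Delta+0.18N\epsilon^2\le0.58N\epsilon^2 .
$$

Hence $\mathbb E\|\nabla f(\hat x)\|^2=X/N\le\epsilon^2$.

### C.4 Number of rounds

Let $c_\ell$ be the number of rounds in one call at level $\ell$, and put $W=1+V/M+\sqrt{V/n}$. By (2),

$$
\frac{R_\ell q_\ell}M\le2\max\left\{\frac{q_\ell}M,\frac VM,\sqrt{\frac{Vq_\ell}{Mn}}\right\},\qquad\frac{k_\ell}n\le\frac{\min\{4^\ell,2D\}}n+1+\sqrt{\frac{Vq_\ell}{Mn}} .
$$

Since $M\le q_\ell\le M+4^\ell$, Theorem 4.2 gives

$$
c_\ell\lesssim W+\frac{\min\{4^\ell,D\}}n+\frac{4^\ell}M+\sqrt{\frac{V4^\ell}{Mn}}.\tag{13}
$$

Because $W^3\ge V^2/(Mn)$, the last term is at most

$$
(4^\ell/M)^{1/4}(4^{\ell/3}W)^{3/4}\le4^\ell/M+4^{\ell/3}W .
$$

It follows that

$$
2^{-\ell}c_\ell\lesssim2^{-\ell/3}W+2^{-|\ell-\ell_0|}\frac{\sqrt D}n+2^{-(J-\ell)}\frac{\sqrt P}M .
$$

Multiply by $\nu_\ell$, bounding its minimum by the corresponding entry for each of the three terms. All three series remain geometric, so

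$$
\sum_{\ell=0}^J2^{-\ell}\nu_\ell c_\ell\lesssim W+\frac{\sqrt D}n+\frac{\sqrt P}M .
$$

For $\ell<J$, we have $\Pr(G_t=\ell)\le2^{-\ell}$. The expected number of steps at level $J$ is at most $N2^{-J}+1+2\kappa\log(N+1)$. Finally, $\nu_J=2000$. Therefore

$$
\mathbb ET\lesssim N\left(W+\frac{\sqrt D}n+\frac{\sqrt P}M\right)+(1+\kappa\log N)\,c_J .
$$

Applying (13) to $c_J$, with $4^J\le4P$, gives (8). ∎

## D Proof of Theorem 4.6

We build a chain of blocks. Each block has a target direction that can be approached only by combining many different vectors, which we call types.

### D.1 The types

Let $H\ge4$, and let $\mu$ be a probability vector on $\{1,\dots,r\}$ with $\mu_j\le2/H$. In $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$, identify $\mu$ with $\sum_j\mu_je_j$ and define

$$
a_j=e_0+\sqrt H(e_j-\mu).
$$

For $j\sim\mu$,

$$
\mathbb Ea_j=e_0,\qquad\|a_j-e_0\|\le\sqrt{2H},\qquad\operatorname{Cov}(a_j)\preceq H\operatorname{diag}(0,\mu).\tag{14}
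$$

**Lemma D.1.** If $|I|\le H/4$, the distance from $e_0$ to $S_I=\operatorname{span}\{a_j:j\in I\}$ is at least $1/\sqrt2$.

*Proof.* We have $\mu(I)\le1/2$. The vector

$$
v=e_0-\frac{\sum_{j\in I}e_j}{\sqrt H(1-\mu(I))}
$$

is orthogonal to $S_I$, and it satisfies $\langle v,e_0\rangle=1$ and $\|v\|^2\le2$. ∎

### D.2 The chain

Fix a smooth function $\varphi$ with $0\le\varphi'\le1$, with $\varphi(t)=t$ on $[0,2]$, and constant on $[3,\infty)$. Put $\pi(y)=\varphi(\|y\|)y/\|y\|$, with $\pi(0)=0$. Then $\|\pi\|\le3$. The Jacobian $\pi'(y)$ is symmetric, has norm at most one, and maps any vector $a$ into $\operatorname{span}\{a,y\}$.

Fix also a smooth nonincreasing function $\chi$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Define the gate $\gamma(y)=\chi(\|y-e_0\|)^2$. It satisfies $\|\nabla\gamma\|^2\lesssim\gamma$. The second derivatives of $\pi$ and $\gamma$ are bounded in operator norm, independently of $r$.

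For $x=(x^1,\dots,x^B)\in(\mathbb R^{r+1})^B$, write $\gamma_0=1$ and $\gamma_k=\gamma(x^k)$. Define

$$
\begin{aligned}
\Phi(x)&=\tfrac12\|x\|^2-\sum_{k=1}^B\gamma_{k-1}\left(3+\langle e_0,\pi(x^k)\rangle\right),\\
\Pi(x)&=\sum_{k=1}^B\omega_k\pi(x^k),\qquad\omega_k=\gamma_{k-1}\prod_{l=k}^B(1-\gamma_l),\\
\Phi_j(x)&=\Phi(x)-\langle a_j-e_0,\Pi(x)\rangle .
\end{aligned}
$$

By (14), $\sum_j\mu_j\Phi_j=\Phi$. Let $\mathcal X_k(I)$ be the subspace on which $x^k\in S_I$ and $x^l=0$ for all $l>k$.

**Lemma D.2.** There is an absolute constant $C_1\ge1$ such that the following hold.

1. $\Phi(0)-\inf\Phi\le6B$.
2. The functions $\Phi$ and $\langle e,\Pi\rangle$, for every unit vector $e$, are $C_1$-smooth. Also $\|\Pi'(x)\|\le C_1$ for all $x$.
3. If $x^B=0$, then $\|\nabla\Phi(x)\|>1/4$.
4. If $|I|\le H/4$ and $x\in\mathcal X_k(I)$, then $\nabla\Phi_j(x)\in\mathcal X_k(I\cup\{j\})$.

*Proof.* **Part 1.** Each subtracted summand of $\Phi$ lies in $[0,6]$.

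**Part 2.** The Hessian of $\Phi$ is block tridiagonal with bounded blocks, so its norm is bounded.

For $\Pi$, put $b_k=\langle e,\pi(x^k)\rangle\in[-3,3]$ and $b_{B+1}=0$. Regard $\Psi=\langle e,\Pi\rangle=\sum_k\omega_kb_k$ as a function of the variables $\gamma_l$ and $b_k$. It is affine in each $\gamma_l$ and linear in $b$.

Toss independent coins numbered $0,\dots,B$, with success probabilities $\gamma_l$. Then $\Psi$ is the expectation of $b_{l+1}$, where $l$ is the last success. Define

$$
\rho_l=\prod_{i>l}(1-\gamma_i),\qquad\rho_{l,l'}=\prod_{i>l,\ i\ne l'}(1-\gamma_i)\quad(l<l').
$$

Considering the last success and the last two successes gives

$$
\sum_l\gamma_l\rho_l=1,\qquad\sum_{l<l'}\gamma_l\gamma_{l'}\rho_{l,l'}\le1.\tag{15}
$$

Coin $l$ matters only when all later coins fail. Hence $\partial_{\gamma_l}\Psi$ equals $\rho_l$ times a number in $[-6,6]$ that does not depend on $\gamma_l,\dots,\gamma_B$. Consequently,

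$$
|\partial_{\gamma_l}\Psi|\le6\rho_l,\qquad|\partial_{\gamma_l}\partial_{\gamma_{l'}}\Psi|\le6\rho_{l,l'} .
$$

Also $\partial_{b_k}\Psi=\omega_k$. Its derivative in $\gamma_l$ is $\rho_{k-1}$ for $l=k-1$, is $-\gamma_{k-1}\rho_{k-1,l}$ for $l\ge k$, and is zero otherwise.

Block $l$ of $\nabla_x\Psi$ is $\omega_l\nabla b_l+(\partial_{\gamma_l}\Psi)\nabla\gamma_l$. By (15),

$$
\|\nabla_x\Psi\|^2\lesssim\sum_l\omega_l^2+\sum_l\gamma_l\rho_l^2\le2 .
$$

This bounds $\Pi'$. The Hessian of $\Psi$ in $x$ is the sum of the following four families of blocks and the transposes of the last three.

- The blocks $\omega_l\nabla^2b_l+(\partial_{\gamma_l}\Psi)\nabla^2\gamma_l$ are bounded and lie on the main diagonal.
- The blocks $\rho_{k-1}\nabla\gamma_{k-1}\nabla b_k^\top$ are bounded and lie on one off-diagonal.
- The blocks $(\partial_{\gamma_l}\partial_{\gamma_{l'}}\Psi)\nabla\gamma_l\nabla\gamma_{l'}^\top$, for $l<l'$, have total squared Frobenius norm $\lesssim\sum_{l<l'}\gamma_l\gamma_{l'}\rho_{l,l'}\le1$.
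- The blocks $-\gamma_{k-1}\rho_{k-1,l}\nabla b_k\nabla\gamma_l^\top$, for $l\ge k$, have total squared Frobenius norm $\lesssim\sum_{k\le l}\gamma_{k-1}\gamma_l\rho_{k-1,l}\le1$.

Each family has operator norm bounded independently of $B$ and $r$.

**Part 3.** Let $k$ be the first index with $\|x^k-e_0\|>1/4$. It exists because $x^B=0$, and it has $\gamma_{k-1}=1$. With $y=x^k$, block $k$ of the gradient is

$$
y-\pi'(y)e_0-\beta\nabla\gamma(y)\qquad\text{for some }\beta\ge0 .
$$

If $\|y\|\le2$, then $\pi'(y)=I$, and $-\nabla\gamma(y)$ is a nonnegative multiple of $y-e_0$. The norm is then at least $\|y-e_0\|>1/4$. If $\|y\|>2$, then $\nabla\gamma(y)=0$ and the norm exceeds one.

**Part 4.** By Lemma D.1, every gate $\gamma_l$ with $l\ge k$ vanishes in a neighborhood of $x$. In that neighborhood $\omega_k=\gamma_{k-1}$, and the terms of $\Phi_j$ that depend on blocks $k,\dots,B$ reduce to

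$$
\tfrac12\sum_{l\ge k}\|x^l\|^2-\gamma_{k-1}\langle a_j,\pi(x^k)\rangle .
$$

At $x$, the gradient of this expression lies in $\operatorname{span}\{x^k,a_j\}$ in block $k$ and is zero in the later blocks. ∎

### D.3 Scaling and progress

For a value $\Lambda$ to be chosen, put

$$
\alpha=\frac{8\epsilon\Lambda}L,\qquad B=\left\lfloor\frac{L\Delta}{384\Lambda\epsilon^2}\right\rfloor,\qquad f(x)=8\epsilon\alpha\,\Phi(x/\alpha),\qquad f_j(x)=8\epsilon\alpha\,\Phi_j(x/\alpha).
$$

This scaling turns $\Lambda$-smooth functions into $L$-smooth ones. The initial gap of $f$ is at most $\Delta$, and $\|\nabla f(x)\|>2\epsilon$ whenever $x^B=0$. In the chain instances below, every oracle answer is $\nabla f_j$ for some type $j$.

Divide the run into stages of $R$ rounds. Suppose that all subspaces vanish on blocks $k,\dots,B$ at the start of stage $k$. This holds for $k=1$.

During the stage, let $I_i$ be the set of types in the oracle answers client $i$ has received since the stage began. Let $I$ start empty and absorb the current $I_i$ whenever client $i$ uploads. Call $R$ *safe* if $|I\cup I_i|\le H/4$ at every query of every stage.

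For safe $R$, induction on the queries and uploads, using Lemma D.2(4), gives

$$
\mathcal U\subseteq\mathcal X_k(I),\qquad\mathcal V_i\subseteq\mathcal X_k(I\cup I_i)
$$

throughout stage $k$. Thus all subspaces vanish on blocks $k+1,\dots,B$ when the stage ends. If $B\ge2$, every point of $\mathcal U$ therefore has gradient norm above $2\epsilon$ for at least

$$
(B-1)R\ge\frac{L\Delta R}{1152\Lambda\epsilon^2}\tag{16}
$$

rounds.

### D.4 The instances

Take $C=3072C_1$. The bracket in (7) is a sum of five terms. It suffices to obtain each term up to a constant and then use the instance for the largest.

**Assigning types to clients.** Put $h_j^*=\min\{1,\lambda_j/(C\epsilon)^2\}$ and $H^*=\sum_jh_j^*$. Then $H^*\ge\max\{4,D/C^2\}$. For $H\in[4,H^*]$, let $h_j=h_j^*H/H^*$ and $r=m$.

Since $\sum_j\lfloor2mh_j/H\rfloor\ge m$, there are integers $0\le m_j\le2mh_j/H$ summing to $m$. Assign type $j$ to $m_j$ clients and set $\mu_j=m_j/m$. Then $\mu_j\le2/H$. By (14), the $j$-th eigenvalue of the covariance of the types is at most $2h_j$.

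**The term $D/n$.** Give each client of type $j$ the function $\frac L2\|x\|^2-4\epsilon\langle a_j,x\rangle$, with exact gradients and $H=H^*$. The gap is $8\epsilon^2/L\le\Delta$, and $\lambda_j(\Sigma(x))\le32\epsilon^2h_j\le\lambda_j$.

After $T\le H/(4n)$ rounds, $\mathcal U$ lies in the span of at most $H/4$ types. Lemma D.1 gives $\|\nabla f(x)\|=\|Lx-4\epsilon e_0\|>2\epsilon$ on $\mathcal U$.

**The terms $L\Delta/\epsilon^2$ and $L\Delta\sqrt D/(n\epsilon^2)$.** Give each client of type $j$ the function $f_j$, with exact gradients and $\Lambda=2C_1\sqrt H$. Since $\Lambda\ge C_1(1+\sqrt{2H})$, every client is $L$-smooth. By Lemma D.2(2),

$$
\lambda_j(\Sigma(x))\le128C_1^2\epsilon^2h_j\le\lambda_j\qquad\text{for all }x .
$$

At any query within a stage, $|I\cup I_i|\le n(R-1)+1$. Therefore

$$
R=1+\left\lfloor\frac{H/4-1}n\right\rfloor\ge\max\left\{1,\frac H{8n}\right\}
$$

is safe. For $H=4$, the hypothesis $L\Delta\ge C\epsilon^2$ gives $B\ge2$, and (16) yields order $L\Delta/\epsilon^2$.

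For $H=H^*$, (16) yields order $L\Delta\sqrt D/(n\epsilon^2)$ when $B\ge2$. If $B<2$, then $L\Delta/\epsilon^2\lesssim\sqrt{H^*}\le\sqrt D$, so this term is covered by $D/n$.

**The two noise terms.** Put

$$
H=\frac{\sigma_L^2}{64C_1^2\epsilon^2},\qquad R=\left\lfloor\max\left\{\frac H{4MK},\sqrt{\frac H{4nK}}\right\}\right\rfloor .
$$

If $R=0$, both noise terms are $O(L\Delta/\epsilon^2)$ and are already covered. Otherwise $H\ge4$. Let $\mu$ be uniform on $\lceil H\rceil$ types and take $\Lambda=C_1$, so that $B\ge2$.

Give every client the same function $f$. Each oracle call returns $\nabla f_j$ for a fresh $j\sim\mu$. Then $\Sigma(x)=0$ and $f$ is $L$-smooth. The oracle is unbiased, and by (14) and Lemma D.2(2) its variance is at most $64C_1^2\epsilon^2H=\sigma_L^2$.

In one stage, the clients draw at most $MRK$ types in total and at most $RK$ each. At most $n(R-1)$ uploads of that stage precede any query. Hence

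$$
|I\cup I_i|\le\min\{MRK,\ nR^2K\}\le H/4 .
$$

Thus $R$ is safe, and (16) yields order

$$
\frac{L\Delta}{\epsilon^2}\left(\frac{\sigma_L^2}{MK\epsilon^2}+\frac{\sigma_L}{\sqrt{nK}\,\epsilon}\right).
$$

Every argument above holds for each realization of the randomness and each sequence of choices. This proves the theorem. ∎
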